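# The Integrality Gap of Sum-up Rounding with Vanishing Constraints on Arbitrary Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known bounds for sum-up rounding under vanishing constraints depend on the time grid only through its longest interval and its number of intervals. We determine the worst-case integrality gap on each individual grid. For $M\ge2$ discrete choices and interval lengths $h_1,\dots,h_N$, it lies between $1/9$ and $96$ times

$$\max\Big\{\sum_{j=1}^{J} j^{-2/3}h_{n_j}\;:\;N\ge n_1>\dots>n_J\ge1,\ J\le M^3\Big\}.$$

On every grid, no deterministic causal rule that respects the vanishing constraints has a smaller worst case. The order of the intervals matters: reversing a grid can change the worst case by a factor of order $\log M$. Up to other constants, the same expression gives the optimal deterministic discrepancy in online carpooling with prescribed edge weights on $M\ge4$ vertices.

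*Key words and phrases.* Mixed-integer optimal control, sum-up rounding, non-equidistant grids, carpool problem, Garling norm.

## 1. Introduction

Mixed-Integer Optimal Control Problems (MIOCPs) are often treated by relaxation and rounding [13, 14]. After partial outer convexification, a choice among $M$ modes is encoded by a control $\omega$ with values in $\{e_1,\dots,e_M\}$. The dynamics and the mode-dependent constraints take the form

$$\dot x=\sum_{i=1}^M\omega_i\,f(x,u,v_i),\qquad 0\le \omega_i\,c(x,u,v_i)\quad(1\le i\le M).$$

One solves a relaxation in which $\omega$ is replaced by a simplex-valued control $\alpha$, and then rounds $\alpha$ on a grid of $[0,1]$ with longest interval $\bar\Delta$. The approximation theory rests on an estimate of the *integrality gap*,

$$\sup_t\Big\|\int_0^t\alpha(s)-\omega(s)\,ds\Big\|_\infty\le C\bar\Delta^{E}.\tag{1.1}$$

Sager's sum-up rounding [13] achieves $E=1$ [14] with $C\in O(\log M)$ [7] if there are no constraints. With constraints, a mode should be selected only on intervals on which its relaxed control does not vanish. For the resulting algorithm (SUR-SOS-VC) of [7], Manns, Kirches and Lenders [10] prove (1.1) with $E=1$ and $C=\lfloor M/2\rfloor$, which is asymptotically tight. Their argument extends the grid to the half axis and lets the length $\bar\Delta$ recur infinitely often [10, Assumption 4.9]. The bound therefore describes the least favorable grid. In a computation the grid is given, finite and often graded. We ask what the worst case is on that grid.

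The closest results concern the carpool problem of Fagin and Williams [5], in which sum-up rounding is called the greedy algorithm. For unit steps and an unbounded horizon, Coppersmith et al. [4] show that it is optimal among online algorithms and that the optimal bound is $(M-1)/2$. For $N$ unit steps, Ajtai et al. [1] prove the lower bound $\Omega(\min\{N^{1/3},M\})$. Recently, Bansal, Prabhu, Singla and Sundaram [2] proved the matching upper bound for requests of two modes with equal shares and weights at most one. These bounds are of the right order for equal steps, but not in general for unequal ones.

### 1.1. Contributions

We show that (SUR-SOS-VC) has exactly the smallest worst-case gap among deterministic causal rules on every grid. We then determine this gap up to absolute constants, for all $M$ and all grids. It is equivalent to a truncated Garling norm [6] of the interval lengths, read backwards in time. Norms of this type are the classical examples that are unaffected by inserting zeros but are affected by permutations. In particular, no symmetric function of the interval lengths describes the gap up to constants. As consequences we obtain formulas for monotone grids, the optimality of equidistant grids up to a constant factor, and a version of the cube-root theorem of [1, 2] that is tight for every sequence of weights.

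The proof identifies the gap with the weighted movement of an averaging process. The total movement of such processes was studied by Chazelle [3], and a related cube-root law for moving mass appears in [12]. As in [2], we combine sums of largest entries with a quadratic function. To follow the order of the intervals, we do this on all scales simultaneously.

### 1.2. Structure of the article

Section 2 fixes the notation and Section 3 states the results. Section 4 proves them, assuming for the lower bound that a certain sequence of probability vectors exists. Section 5 constructs that sequence, and Section 6 concludes. Appendix A contains an inequality for sequences.

## 2. Notation

Let $M\ge2$ and $[M]:=\{1,\dots,M\}$, and let $\Sigma$ be the set of probability vectors in $\mathbb R^M$. We write $y^+:=\max\{y,0\}$.

A grid $0=t_0<\dots<t_N$ is identified with its vector $h$ of lengths $h_n:=t_n-t_{n-1}$. We set $\bar\Delta:=\max_nh_n$ and require $t_N=1$ only where stated. The decreasing rearrangement of $h$ is $h^*$, and the reversed grid is

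$$g_s:=h_{N+1-s},\qquad 1\le s\le N.$$

A relaxed control is any measurable $\alpha:[0,t_N]\to\Sigma$. Its mean on the $n$-th interval is $\alpha_n$. A rounding takes a value $e_{i_n}$ on that interval, and its control deviation is

$$\phi_0:=0,\qquad \phi_n:=\phi_{n-1}+h_n(\alpha_n-e_{i_n}).$$

Every component of $\int_0^t(\alpha-\omega)$ is monotone on each interval, so the integrality gap equals $\max_n\|\phi_n\|_\infty$.

For $\emptyset\ne B\subset[M]$, the matrix $A_B$ replaces the entries in $B$ by their mean and keeps the others. It is symmetric and is an average of permutation matrices. Hence it does not increase any convex permutation-invariant function.

## 3. Statement of the results

**Definition 3.1** (Sum-up rounding). A rounding is a *sum-up rounding* if each $i_n$ maximizes $\phi_{n-1,j}+h_n\alpha_{n,j}$ over $j$ in some set $F_n\supset\operatorname{supp}\alpha_n$. Ties may be broken arbitrarily. The choice $F_n=\operatorname{supp}\alpha_n$ is (SUR-SOS-VC).

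This is the class of algorithms in [10, Assumption 4.1].

**Definition 3.2** (Causal rule). A *causal rule* deterministically selects $i_n\in\operatorname{supp}\alpha_n$ from $\alpha_1,\dots,\alpha_n$. It may know the entire grid in advance.

**Definition 3.3** (Grid norm). We set

$$\Gamma_M(h):=\max\Big\{\sum_{j=1}^J j^{-2/3}g_{s_j}\;:\;1\le s_1<\dots<s_J\le N,\ J\le M^3\Big\}.$$

Thus the latest selected interval receives the largest weight.

**Theorem 3.4** (The worst case on a given grid). *For every $M\ge2$ and every grid $h$, the number $G_M(h)$ defined in (4.1) has the following properties.*

1. *Every sum-up rounding of every relaxed control has an integrality gap of at most $G_M(h)$.*
2. *For every causal rule there is a piecewise constant relaxed control with $\|\phi_N\|_\infty\ge G_M(h)$.*
3. *It satisfies $\frac19\,\Gamma_M(h)\le G_M(h)\le96\,\Gamma_M(h)$.*

By the first two parts, $G_M(h)$ is both the worst case of (SUR-SOS-VC) and the best worst case of any causal rule. We also record two bounds with small constants. Their counterparts in the carpool setting are due to [4] and [2], respectively.

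**Proposition 3.5.** *We have $G_M(h)\le\frac{M-1}2\bar\Delta$ and $G_M(h)\le2\big(\bar\Delta\sum_nh_n^2\big)^{1/3}$.*

**Corollary 3.6** (Order of the intervals). *Let $m:=\min\{N,M^3\}$ and*

$$\Gamma^-:=\max_{k\le m}k^{1/3}h_k^*,\qquad\Gamma^+:=\sum_{j\le m}j^{-2/3}h_j^*.$$

1. *We have $\Gamma^-\le\Gamma_M(h)\le\Gamma^+\le(1+\ln m)\Gamma^-$.*
2. *If $h$ is nondecreasing, then $\Gamma_M(h)=\Gamma^+$. If $h$ is nonincreasing, then $\Gamma_M(h)\le\frac{2\pi}{\sqrt3}\Gamma^-$.*
3. *If $N=M^3$ and $h_n$ is proportional to $n^{-1/3}$, then reversing the grid multiplies $G_M$ by a factor of order $\log M$.*

Up to constants, coarse-to-fine is therefore the best arrangement of given intervals and fine-to-coarse is the worst.

**Corollary 3.7** (Choice of the grid). *Let $t_N=1$.*

1. *Every grid with $N$ intervals has $G_M(h)\ge\min\{M,N^{1/3}\}/(9N)$. The equidistant grid has $G_M(h)\le2\min\{M,N^{1/3}\}/N$.*
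2. *Sum-up rounding satisfies (1.1) with $C=2$ and $E=2/3$ for all $M$. No causal rule satisfies (1.1) on all grids with $E>2/3$ and $C$ independent of $M$.*
3. *Let $0<\varepsilon\le1$. If at least $(\varepsilon M)^3$ intervals have length at least $\varepsilon\bar\Delta$, then $\Gamma_M(h)\ge\varepsilon^2M\bar\Delta$. Otherwise $\Gamma_M(h)\le6\varepsilon M\bar\Delta$.*

The last part quantifies the recurrence assumption of [10]. The order $M\bar\Delta$ is attained precisely when $\Omega(M^3)$ intervals have length $\Omega(\bar\Delta)$.

In *weighted carpooling*, edges $\{a,b\}\subset[M]$ with weights $w_n>0$ arrive online. Starting from $d_0=0$, an algorithm chooses the sign in $d_n=d_{n-1}\pm w_n(e_a-e_b)$. Its discrepancy is $\max_n\|d_n\|_\infty$. The greedy algorithm decreases the larger of the two entries.

**Corollary 3.8** (Prescribed weights). *Let $M\ge4$ and fix the weights $w$. For all edge sequences, the greedy algorithm has discrepancy at most $192\,\Gamma_M(w)$. Every deterministic online algorithm, even one that knows $w$, has discrepancy at least $\Gamma_M(w)/72$ for some edge sequence.*

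## 4. The worst case is equivalent to the grid norm

### 4.1. Reduction to an averaging process

**Definition 4.1.** An *averaging process* is a sequence $c^0=e_1$, $c^s=A_{B_s}c^{s-1}$ for $1\le s\le N$. We define

$$G_M(h):=\max\Big|\sum_{s=1}^Ng_s\big(c^s_{i_s}-c^{s-1}_{i_s}\big)\Big|,\tag{4.1}$$

where the maximum is over all choices $i_s\in B_s\subset[M]$. The same maximum restricted to $|B_s|\le2$ is denoted by $G^{(2)}_M(h)$.

We compare a rounding step of length $\tau>0$ with the affine maps

$$T^\tau_{B,i}\,x:=A_B(x+\tau e_i)-\tau e_i,\qquad i\in B.$$

For a pair $B$, this map preserves the sum of the two entries and sets their distance to $\tau$. Algorithm 5.1 of [10] produces this effect, with $\tau=\bar\Delta$, over several intervals. For a singleton $B$, the map is the identity.

**Lemma 4.2.** *Let $x\in\mathbb R^M$ and $a\in\Sigma$. Suppose that $x_i+\tau a_i\ge x_j+\tau a_j$ for all $j\in\operatorname{supp}a$. Then $x+\tau(a-e_i)$ is a convex combination of the points $T^\tau_{B,i}x$ with $B\ni i$.*

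*Proof.* Let $y:=x+\tau e_i$. Call $z$ *admissible* if it has the same sum as $y$ and every index $j$ satisfies

$$z_j=z_i,\qquad\text{or}\qquad z_j=y_j,\qquad\text{or}\qquad y_j<z_j<z_i.$$

The vector $x+\tau a$ is admissible. It suffices to show that every admissible $z$ lies in $\operatorname{conv}\{A_By:B\ni i\}$.

Put $B:=\{j:z_j=z_i\}$ and $I:=\{j:y_j<z_j<z_i\}$. We use induction on $|I|$. If $I=\emptyset$, then $z=A_By$. Otherwise fix $j\in I$ and consider the line

$$z+\sigma\Big(e_j-\frac1{|B|}\sum_{l\in B}e_l\Big),\qquad\sigma\in\mathbb R.$$

The strict inequalities for all indices in $I$ persist on a bounded open interval of values $\sigma$ that contains $0$. Its endpoints give two admissible vectors with smaller sets $I$, and $z$ lies between them. ∎

**Lemma 4.3.** *For all $x\in\mathbb R^M$ and $i\in B$ there is $a\in\Sigma$ such that*

$$V\big(x+\tau(a-e_l)\big)\ge V(T^\tau_{B,i}x)$$

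*for every $l\in\operatorname{supp}a$ and every convex permutation-invariant function $V$.*

*Proof.* If $|B|=1$, take $a=e_i$. Otherwise choose $\lambda$ with $\sum_{j\in B}(\lambda-x_j)^+=\tau$. Set $a_j:=(\lambda-x_j)^+/\tau$ on $B$ and $a_j:=0$ elsewhere. The mean $\mu$ of $x+\tau a$ over $B$ is at least $\lambda$.

Let $l\in\operatorname{supp}a$ and $x':=x+\tau(a-e_l)$. The vectors $A_{B\setminus\{l\}}x'$, $T^\tau_{B,l}x$ and $A_Bx'$ agree outside $B$, have the same sum, and are constant on $B\setminus\{l\}$. Their $l$-th entries are

$$\lambda-\tau\;\le\;\mu-\tau\;\le\;\mu-\tau/|B|.$$

So the second vector is a convex combination of the other two, and $V(T^\tau_{B,l}x)\le V(x')$. Finally, $T^\tau_{B,i}x$ is a permutation of $T^\tau_{B,l}x$. ∎

*Proof of Theorem 3.4 (1) and (2).* Define

$$V_N(x):=\|x\|_\infty,\qquad V_{n-1}(x):=\max_{i\in B\subset[M]}V_n\big(T^{h_n}_{B,i}x\big).\tag{4.2}$$

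By backward induction, each $V_n$ is convex and permutation-invariant. Singletons show that $V_{n-1}\ge V_n$.

For a sum-up rounding, Lemma 4.2 gives $V_n(\phi_n)\le V_{n-1}(\phi_{n-1})$. Hence $\|\phi_n\|_\infty\le V_n(\phi_n)\le V_0(0)$ for all $n$.

Given a causal rule, choose $\alpha_n$ by Lemma 4.3 for a maximizer in (4.2) at $x=\phi_{n-1}$. Then $V_n(\phi_n)\ge V_{n-1}(\phi_{n-1})$, and thus $\|\phi_N\|_\infty\ge V_0(0)$. The rule is deterministic, so this defines one fixed relaxed control.

It remains to identify $V_0(0)$. Apply the maps $T^{g_s}_{B_s,i_s}$ to $0$ in the order $s=N,\dots,1$. The result is

$$\sum_{s=1}^N g_s\,A_{B_1}\cdots A_{B_{s-1}}(A_{B_s}-\mathrm{Id})\,e_{i_s},$$

and $V_0(0)$ is the largest maximum norm of such a vector. By permutation symmetry it suffices to consider the first entry. Since the matrices are symmetric, that entry is the sum in (4.1). Hence $V_0(0)=G_M(h)$. ∎

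The same computation shows that restricting (4.2) to $|B|\le2$ gives $V_0(0)=G_M^{(2)}(h)$.

### 4.2. Elementary properties of an averaging step

For an averaging process put $r_s:=\|c^s-c^{s-1}\|_\infty$. To bound $G_M(h)$ from above, it suffices to bound $\sum_sg_sr_s$ for all processes.

For $c\in\Sigma$, let $c_{(1)}\ge c_{(2)}\ge\dots$ be its sorted entries, continued by zeros. For real $\kappa,\lambda\ge0$ set

$$S_c(\kappa):=\int_0^\kappa c_{(\lceil y\rceil)}\,dy,\qquad U_c(\lambda):=\sum_j(c_j-\lambda)^+.$$

The function $S_c$ is the concave, piecewise affine interpolant of the sums of the largest entries. For integers $k\ge0$,

$$S_c(k)\le k\lambda+U_c(\lambda),\quad\text{with equality if }k=\#\{j:c_j>\lambda\}.\tag{4.3}$$

Consider one step $c'=A_Bc$ with $r:=\|c'-c\|_\infty>0$. Let $\mu$ be the mean of $c$ over $B$, and let $i\in B$ satisfy $|c_i-\mu|=r$. We have $S_{c'}\le S_c$ and $D:=U_c-U_{c'}\ge0$.

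**Lemma 4.4.** *For $\lambda$ between $c_i$ and $\mu$, we have $D(\lambda)\ge|\lambda-c_i|$. Moreover, there is a level $\ell\ge r/2$ such that $k:=\#\{j:c_j>\ell\}$ lies in $\{1,\dots,M-1\}$ and*

$$S_c(k)-S_{c'}(k)\ge\frac r2,\qquad\int_0^\ell D(\lambda)\,d\lambda\ge\frac{3r^2}8.$$

*Proof.* For $\lambda\ge\mu$ we have $D(\lambda)=\sum_{j\in B}(c_j-\lambda)^+$. For $\lambda\le\mu$ we have $D(\lambda)=\sum_{j\in B}(\lambda-c_j)^+$. The term $j=i$ gives the first claim.

If $c_i<\mu$, take $\ell:=\mu\ge r$. Then $D(\ell)\ge r$ and the integral is at least $r^2/2$. If $c_i>\mu$, take $\ell:=\mu+r/2$. Then $D(\ell)\ge r/2$ and the integral is at least $\int_\mu^\ell(c_i-\lambda)\,d\lambda=3r^2/8$.

In both cases $B$ contains an entry above $\ell$ and an entry not above $\ell$, so $1\le k\le M-1$. By (4.3), $S_c(k)-S_{c'}(k)\ge D(\ell)$. ∎

*Proof of Proposition 3.5.* By (4.3) at the level $\mu$, a step lowers $\sum_{k<M}S_c(k)$ by at least $D(\mu)\ge r$. This sum starts at $M-1$ and stays at least $\sum_{k<M}k/M=(M-1)/2$. Hence $\sum_sr_s\le(M-1)/2$, which gives the first bound.

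For the second bound, fix $\lambda>0$ and put

$$R(c):=\sum_{k\ge1}\big(S_c(k)-k\lambda\big)^+,\qquad W(c):=\int_0^\lambda U_c(y)\,dy.$$

Both are nonnegative and do not increase along the process. Initially $R\le1/(2\lambda)$ and $W\le\lambda$. Let $\delta R$ and $\delta W$ denote their decreases in one step.

For every $\ell\ge\lambda$ we have $\delta R\ge D(\ell)$. This follows from (4.3) for the term $k=\#\{j:c_j>\ell\}$, and it is trivial if $k=0$. Lemma 4.4 now gives three cases.

- If $\mu\ge\lambda$, then $\delta R\ge D(\mu)\ge r$.
- If $\mu<\lambda$ and $c_i\le\lambda$, then $\delta W\ge r^2/2$.
- If $\mu<\lambda<c_i$, then $\delta R\ge c_i-\lambda$ and $\delta W\ge(\lambda-\mu)^2/2$.

In each case $r\le\delta R+\sqrt{2\,\delta W}$. The Cauchy–Schwarz inequality yields

$$\sum_sg_sr_s\le\frac{\bar\Delta}{2\lambda}+\sqrt{2\lambda}\,\|h\|_2.$$

The minimum over $\lambda$ is $3\cdot4^{-1/3}(\bar\Delta\|h\|_2^2)^{1/3}$, and $3\cdot4^{-1/3}<2$. ∎

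### 4.3. Sharpening the upper bound

The preceding proof uses one level for the whole process and ignores the order of the steps. We now use a function of a scale parameter instead.

**Definition 4.5.** For $c\in\Sigma$ and $K,\lambda>0$, let

$$q_c(K,\lambda):=\frac{K\lambda}2+\frac1\lambda\int_0^\lambda U_c(y)\,dy,\qquad Q_c(K):=\inf_{\lambda>0}q_c(K,\lambda),$$

$$L_c(K):=\frac1K\int_0^{2K}S_c(\kappa)\,d\kappa=\int_0^2S_c(uK)\,du,\qquad P_c:=L_c+Q_c.$$

The function $Q_c$ is a variant of Peetre's $K$-functional between $\ell^1$ and $\ell^2$. Direct differentiation gives

$$\partial_\lambda q_c(K,\lambda)=\frac12\Big(K-\sum_j\min\{c_j/\lambda,1\}^2\Big),\qquad L_c'(K)=\int_0^2u\,c_{(\lceil uK\rceil)}\,du.\tag{4.4}$$

**Lemma 4.6.** *The function $P_c$ is a concave, strictly increasing bijection from $(0,\infty)$ onto $(0,3)$. Moreover, $P_{A_Bc}\le P_c$.*

*Proof.* The function $L_c$ is concave because $S_c$ is. It is strictly increasing by (4.4), with limits $0$ and $2$.

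The function $Q_c$ is an infimum of increasing affine functions, so it is concave and nondecreasing. From $\int_0^\infty U_c=\|c\|_2^2/2\le1/2$ we get $0\le Q_c(K)\le\sqrt K$. For $K\ge M$, (4.4) shows that the infimum is approached as $\lambda\to0$, so $Q_c(K)=U_c(0)=1$.

The last claim holds because averaging increases neither $S_c$ nor $U_c$. ∎

We regard $P_c$ as a distribution function. An averaging step moves its quantiles to the right. The next lemma bounds this displacement from below.

**Lemma 4.7.** *Let $c,c',r,\ell,k$ be as in Lemma 4.4. Let $P_c$ be differentiable at $K\in(k/2,k)$, and define*

$$p:=P_c'(K),\qquad\xi:=\frac{3kr}{8p},\qquad\tilde K:=P_{c'}^{-1}\big(P_c(K)\big).$$

*Then $\xi\le k$ and $\tilde K^3-K^3\ge\xi+\xi^2$.*

*Proof.* For $\lambda\le\ell$, (4.4) gives $\partial_\lambda q_c(K,\lambda)\le(K-k)/2<0$. Also $q_c(K,\lambda)\to\infty$ as $\lambda\to\infty$. So the infimum defining $Q_c(K)$ is attained at some $\lambda\ge\ell$, which we fix.

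Since $L_c$ is differentiable, so is $Q_c$ at $K$. The affine function $q_c(\cdot,\lambda)$ touches $Q_c$ from above there, so $Q_c'(K)=\lambda/2$. Since $K<k$, (4.4) gives $L_c'(K)\ge\ell\int_0^1u\,du=\ell/2$. Therefore

$$\lambda\le2p,\qquad p\ge\ell\ge r/2,$$

and $\xi\le3k/4$.

By Lemma 4.6, $\tilde K\ge K$. Using the same $\lambda$ for $c'$ and applying Lemma 4.4, we obtain

$$Q_{c'}(\tilde K)\le q_c(\tilde K,\lambda)-\frac1\lambda\int_0^\lambda D\le Q_c(K)+(\tilde K-K)\,Q_c'(K)-\frac{3r^2}{16p}.$$

The function $S_c-S_{c'}$ is nonnegative, affine on $[k-1,k]$, and at least $r/2$ at $k$. As $2\tilde K\ge k$, its integral over $[0,2\tilde K]$ is at least $r/4$. By concavity of $L_c$,

$$L_{c'}(\tilde K)\le L_c(\tilde K)-\frac r{4\tilde K}\le L_c(K)+(\tilde K-K)\,L_c'(K)-\frac r{4\tilde K}.$$

Adding the two estimates and using $P_{c'}(\tilde K)=P_c(K)$ gives

$$(\tilde K-K)\,p\ge\frac r{4\tilde K}+\frac{3r^2}{16p}.$$

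Since $\tilde K\ge K>k/2$, it follows that

$$\tilde K^3-K^3\ge3K\tilde K(\tilde K-K)\ge\frac{3Kr}{4p}+\Big(\frac{3Kr}{4p}\Big)^2\ge\xi+\xi^2.\qquad∎$$

*Proof of the upper bound in Theorem 3.4 (3).* Fix an averaging process. If $r_s>0$, let $k_s$ be the integer from Lemma 4.4 for step $s$. Otherwise set $k_s:=1$. For $\theta\in(0,3)$, the numbers

$$K_s(\theta):=P_{c^s}^{-1}(\theta)$$

are nondecreasing in $s$. We discard the countably many $\theta$ for which some $P_{c^s}$ is not differentiable at $K_s(\theta)$. Define

$$\xi_s(\theta):=\begin{cases}\dfrac{3k_sr_s}{8\,P'_{c^{s-1}}(K_{s-1}(\theta))}&\text{if }k_s/2<K_{s-1}(\theta)<k_s,\\[2mm]0&\text{otherwise.}\end{cases}$$

The function $P_{c^{s-1}}$ is locally Lipschitz, so we may substitute $\theta=P_{c^{s-1}}(K)$. This gives

$$\int_0^3\xi_s(\theta)\,d\theta=\int_{k_s/2}^{k_s}\frac{3k_sr_s}8\,dK=\frac3{16}k_s^2r_s.\tag{4.5}$$

Fix $\theta$. By Lemma 4.7 and monotonicity, every step satisfies $\xi_s\le k_s$ and $K_s^3-K_{s-1}^3\ge\xi_s+\xi_s^2$. Whenever $\xi_s>0$, we therefore have

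$$\sum_{u<s}(\xi_u+\xi_u^2)\le K_{s-1}^3\le k_s^3.$$

Lemma A.1 now gives $\sum_sg_s\xi_s(\theta)k_s^{-2}\le6\,\Gamma_M(h)$. With (4.5),

$$\sum_sg_sr_s=\frac{16}3\int_0^3\sum_sg_s\,\xi_s(\theta)\,k_s^{-2}\,d\theta\le96\,\Gamma_M(h).\qquad∎$$

### 4.4. The lower bound

Put $\rho_j:=\frac19j^{-2/3}$. The following proposition is proved in Section 5.

**Proposition 4.8.** *There are vectors $b^0=e_1,b^1,\dots,b^{M^3}\in\Sigma$ and indices $a_j\in[M-1]$ such that, for $1\le j\le M^3$,*

$$b^{j-1}_{a_j}-b^{j-1}_{a_j+1}\ge2\rho_j,\qquad b^j=b^{j-1}+\rho_j(e_{a_j+1}-e_{a_j}).$$

*Proof of the lower bound in Theorem 3.4 (3).* We show the stronger estimate

$$G_M^{(2)}(h)\ge\Gamma_M(h)/9.\tag{4.6}$$

Let $s_1<\dots<s_J$ attain $\Gamma_M(h)$. At step $s_j$ use the pair $\{a_j,a_j+1\}$ and the index $a_j+1$. At all other steps use singletons.

Now replace the matrix at step $s_j$ by $(1-\vartheta_j)\mathrm{Id}+\vartheta_jA_{\{a_j,a_j+1\}}$ with $\vartheta_j\in[0,1]$. The sum in (4.1) becomes a function $f(\vartheta)$ that is affine in each variable separately. The choice

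$$\vartheta_j=2\rho_j\big/\big(b^{j-1}_{a_j}-b^{j-1}_{a_j+1}\big)$$

reproduces the vectors $b^j$ and gives $f(\vartheta)=\sum_jg_{s_j}\rho_j=\Gamma_M(h)/9$.

The maximum of $f$ on $[0,1]^J$ is attained at a vertex. Every vertex corresponds to an averaging process with pairs and singletons, which proves (4.6). ∎

### 4.5. Proofs of the corollaries

*Proof of Corollary 3.6.* Selecting the $k$ longest intervals gives $\Gamma_M(h)\ge k\cdot k^{-2/3}h_k^*$ for $k\le m$. The rearrangement inequality gives $\Gamma_M(h)\le\Gamma^+$, with equality if $g$ is nonincreasing. The estimate $h_j^*\le j^{-1/3}\Gamma^-$ gives $\Gamma^+\le(1+\ln m)\Gamma^-$.

Let $h$ be nonincreasing, and let $n_1>\dots>n_J$ with $J\le m$. Then $n_j\ge J+1-j$, so

$$\sum_{j=1}^Jj^{-2/3}h_{n_j}\le\Gamma^-\sum_{j=1}^Jj^{-2/3}(J+1-j)^{-1/3}\le\Gamma^-\int_0^Jy^{-2/3}(J-y)^{-1/3}\,dy=\frac{2\pi}{\sqrt3}\,\Gamma^-.$$

For $h_n=n^{-1/3}$ and $N=M^3$ we have $\Gamma^-=1$ and $\Gamma^+=\sum_{j\le M^3}1/j$. Part (3) follows from part (2) and Theorem 3.4. ∎

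*Proof of Corollary 3.7.* Let $m=\min\{N,M^3\}$. The $m$ longest intervals have total length at least $m/N$, so $\Gamma_M(h)\ge m^{1/3}/N$. Theorem 3.4 and Proposition 3.5 now give part (1).

The upper bound in part (2) follows from Proposition 3.5 and $\sum_nh_n^2\le\bar\Delta$. On the equidistant grid with $N=M^3$, part (1) gives $G_M(h)\ge\bar\Delta^{2/3}/9$. Letting $M\to\infty$ excludes $E>2/3$.

For part (3), let $\nu$ intervals have length at least $\varepsilon\bar\Delta$. If $\nu\ge(\varepsilon M)^3$, take $k=\lceil(\varepsilon M)^3\rceil$ in $\Gamma^-$. Otherwise $\Gamma^+\le3\nu^{1/3}\bar\Delta+3M\varepsilon\bar\Delta\le6\varepsilon M\bar\Delta$. ∎

*Proof of Corollary 3.8.* The greedy algorithm is (SUR-SOS-VC) with $h=2w$ and $\alpha_n=(e_a+e_b)/2$. This gives the upper bound.

For the lower bound, use the functions (4.2) for $M-2$ modes and steps $w$, restricted to $|B|\le2$. Let $x$ and $x'$ consist of the first $M-2$ entries of $d_{n-1}$ and $d_n$, and let $(B,i)$ be a maximizer in (4.2) at $x$. If $B=\{a,b\}$ and $|x_a-x_b|<w_n$, request the edge $\{a,b\}$. Otherwise request $\{M-1,M\}$.

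If $B$ is a singleton, then $x'=x=T^{w_n}_{B,i}x$. If $B$ is a pair, its two entries keep their sum and differ in $x'$ by at least $w_n$. Then $T^{w_n}_{B,i}x$ is a convex combination of $x'$ and a transposition of $x'$. In both cases $V_n(x')\ge V_{n-1}(x)$. By (4.6),

$$\|d_N\|_\infty\ge G^{(2)}_{M-2}(w)\ge\Gamma_{M-2}(w)/9.$$

Finally, $M^3\le8(M-2)^3$. Splitting a maximizing index sequence into at most eight consecutive blocks shows that $\Gamma_M(w)\le8\,\Gamma_{M-2}(w)$. ∎

## 5. Construction algorithm

The sequence in Proposition 4.8 is obtained by always moving mass across the largest difference between neighbors. Averaging across a largest difference is a familiar device in load balancing, see e.g. [11]. Here the amounts are prescribed.

**Algorithm 5.1.** Start with $b^0=e_1$. For $j=1,\dots,M^3$:

1. Choose $a_j\in[M-1]$ that maximizes $b^{j-1}_a-b^{j-1}_{a+1}$.
2. Set $b^j:=b^{j-1}+\rho_j(e_{a_j+1}-e_{a_j})$.

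**Lemma 5.2.** *Let $b\in\Sigma$ be nonincreasing. Put $\gamma:=\max_{a<M}(b_a-b_{a+1})$ and $Z:=\sum_a(a-1)b_a$. For every real $K\in[2,M]$,*

$$K-1-2Z\le\gamma\sum_{1\le a<K}a(K-a)\le\frac{\gamma K^3}6.$$

*Proof.* Summation by parts gives

$$K-1-2Z=\sum_{a=1}^M(K+1-2a)\,b_a=\sum_{a<M}a(K-a)(b_a-b_{a+1})+M(K-M)\,b_M.$$

The last term and the terms with $a\ge K$ are nonpositive, which proves the first inequality. With $n=\lfloor K\rfloor$ we have

$$\sum_{1\le a<K}a(K-a)=\frac{n(n+1)(3K-2n-1)}6.$$

The three factors are positive and sum to $3K$, so their product is at most $K^3$. ∎

*Proof of Proposition 4.8.* Assume inductively that $b:=b^{j-1}$ is a nonincreasing probability vector. Step $l$ raises $Z$ by $\rho_l$, so

$$Z+\rho_j=\sum_{l\le j}\rho_l\le\frac{3j^{1/3}-2}9.$$

If $j\le8$, the first inequality of Lemma 5.2 with $K=2$ gives

$$\gamma\ge1-2Z\ge\tfrac19+2\rho_j.$$

If $8<j\le M^3$, take $K=j^{1/3}\in(2,M]$. Then $K-1-2Z\ge K/3-5/9\ge K/18$, and Lemma 5.2 gives

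$$\gamma\ge\tfrac13K^{-2}\ge2\rho_j.$$

In both cases $\gamma\ge2\rho_j$. Hence $b^j$ is again a nonincreasing probability vector, and the induction closes. ∎

## 6. Concluding remarks

We have shown that (SUR-SOS-VC) is an optimal deterministic causal rule on every grid and that its worst case is equivalent to $\Gamma_M(h)$. The norm contains the linear bound of [10] and the cube-root law of [1, 2], up to constants, as the cases of many and of few equal intervals. For unequal intervals it also accounts for their order.

The lower bounds range over all relaxed controls and concern deterministic causal rules. Methods that see the whole control can do better. On equidistant grids, for example, a rounding that respects the supports and has gap at most $\bar\Delta$ always exists, see [8]. We have not optimized the constants $1/9$ and $96$, and we do not determine the sharp constant in the cube-root law.

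## Appendix A. An inequality for sequences

**Lemma A.1.** *Let $k_s\in\{1,\dots,M-1\}$ and $0\le\xi_s\le k_s$ for $1\le s\le N$. Suppose that $\sum_{u<s}(\xi_u+\xi_u^2)\le k_s^3$ whenever $\xi_s>0$. Then*

$$\sum_sg_s\,\xi_s\,k_s^{-2}\le6\,\Gamma_M(h).$$

*Proof.* Write $\xi_s=\sum_{d\ge1}\eta_{s,d}$ with $\eta_{s,d}:=\min\{1,(\xi_s-d+1)^+\}$. Fix $d$, and abbreviate $\eta_s:=\eta_{s,d}$ and $X_s:=\sum_{u\le s}\eta_u$.

If $\eta_u>0$, then $\xi_u\ge d-1+\eta_u\ge d\eta_u$ and $1+\xi_u\ge d$. Hence $d^2\eta_u\le\xi_u+\xi_u^2$ for all $u$. For every $s$ with $\eta_s>0$ we conclude that

$$d\le k_s,\qquad X_{s-1}\le k_s^3/d^2.\tag{A.1}$$

We select indices by systematic sampling [9]. For $v\in(0,1]$, define $s_j$ by

$$X_{s_j-1}<v+j-1\le X_{s_j},$$

as long as such an index exists. Since $\eta_s\le1$, the $s_j$ are strictly increasing. The set of $v$ for which a given $s$ is selected has measure $\eta_s$.

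Let $s=s_j$ and $k=k_s$. Then $j-1<X_s\le X_{s-1}+1$, so (A.1) gives $j<k^3/d^2+2$. As $j$ and $k$ are integers, $j\le k^3+1\le M^3$.

We also have $d^2j\le2k^3$. For $d=1$ this follows from $j\le k^3+1$. For $d\ge2$ we have $k\ge d\ge2$, and so $d^2j\le k^3+2k^2\le2k^3$.

Thus $k_{s_j}^{-2}\le2^{2/3}d^{-4/3}j^{-2/3}$, and the selected indices are admissible in Definition 3.3. Therefore

$$\sum_sg_s\,\eta_{s,d}\,k_s^{-2}=\int_0^1\sum_jg_{s_j}k_{s_j}^{-2}\,dv\le2^{2/3}d^{-4/3}\,\Gamma_M(h).$$

It remains to sum over $d$. By convexity,

$$2^{2/3}\sum_{d\ge1}d^{-4/3}\le2^{2/3}\Big(1+\int_{3/2}^\infty y^{-4/3}\,dy\Big)=2^{2/3}+2\cdot3^{2/3}<6.\qquad∎$$

## References

[1] M. Ajtai, J. Aspnes, M. Naor, Y. Rabani, L. J. Schulman, and O. Waarts, *Fairness in scheduling*, J. Algorithms **29** (1998), 306–357.

[2] N. Bansal, M. Prabhu, S. Singla, and S. M. Sundaram, *The cube-root phenomenon in online carpooling*, arXiv:2609.21348 (2026).

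[3] B. Chazelle, *The total s-energy of a multiagent system*, SIAM J. Control Optim. **49** (2011), 1680–1706.

[4] D. Coppersmith, T. Nowicki, G. Paleologo, C. Tresser, and C. W. Wu, *The optimality of the online greedy algorithm in carpool and chairman assignment problems*, ACM Trans. Algorithms **7** (2011), no. 3, Article 37.

[5] R. Fagin and J. H. Williams, *A fair carpool scheduling algorithm*, IBM J. Res. Develop. **27** (1983), 133–139.

[6] D. J. H. Garling, *Symmetric bases of locally convex spaces*, Studia Math. **30** (1968), 163–181.

[7] C. Kirches, F. Lenders, and P. Manns, *Approximation properties and tight bounds for constrained mixed-integer optimal control*, SIAM J. Control Optim. **58** (2020), 1371–1402.

[8] S. Liu and V. Reis, *Weighted chairman assignment and flow-time scheduling*, arXiv:2511.18546 (2025).

[9] W. G. Madow, *On the theory of systematic sampling, II*, Ann. Math. Statist. **20** (1949), 333–354.

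[10] P. Manns, C. Kirches, and F. Lenders, *A linear bound on the integrality gap for sum-up rounding in the presence of vanishing constraints*, Preprint SPP1962-077 (2018).

[11] A. Olshevsky, *Efficient information aggregation strategies for distributed control and signal processing*, Ph.D. thesis, MIT, 2010, arXiv:1009.6036.

[12] M. Paterson, Y. Peres, M. Thorup, P. Winkler, and U. Zwick, *Maximum overhang*, Amer. Math. Monthly **116** (2009), 763–787.

[13] S. Sager, *Numerical methods for mixed-integer optimal control problems*, Der andere Verlag, Tönning, 2005.

[14] S. Sager, H. G. Bock, and M. Diehl, *The integer approximation error in mixed-integer optimal control*, Math. Program. **133** (2012), 1–23.
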